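# Rank-two Nuclear-norm Matrix Completion Is as Hard as General Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for nuclear-norm-regularized matrix completion rest on the expectation that a solution of low rank is cheap to find. We show that, at high accuracy, rank two already carries the full difficulty of semidefinite programming. Let $N$ be the number of nonzeros of a trace-bounded semidefinite program plus the cost of multiplying two matrices of its block shape. In time nearly linear in $N$, the program reduces to a completion problem with $O(N)$ observed entries, at most four in each row and column. The solution of that problem has rank two and is unique, nondegenerate, incoherent and well conditioned. Its Burer-Monteiro decomposition has no spurious second-order points at any width $k\ge3$. A nearly linear time, high-accuracy solver for these instances would therefore give one for all bounded linear and semidefinite programs. The same conclusion holds for noiseless recovery of an incoherent matrix of rank twelve, under the promise that nuclear-norm minimization recovers it.

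**Keywords:** matrix completion, nuclear-norm regularization, Burer-Monteiro decomposition, semidefinite programming, fine-grained complexity

## 1. Introduction

This paper is about the matrix completion problem
$$\min_X\quad F(X):=\tfrac12\|P_\Omega(X-A)\|_F^2+\lambda\|X\|_*,\tag{MC}$$
where $\lambda>0$, $\|\cdot\|_*$ is the nuclear norm, and $P_\Omega$ sets the entries outside the observed pattern $\Omega$ to zero. Although (MC) is a semidefinite program (SDP), it is solved in practice at sizes far beyond the reach of general SDP solvers. The usual explanation is that its solution $X^*$ has a small rank $r$. One can then work with the Burer-Monteiro (BM) decomposition
$$\min_{W,H}\quad \tfrac12\|P_\Omega(WH^\top-A)\|_F^2+\tfrac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big),\tag{MF}$$
where $W$ and $H$ have $k\ge r$ columns. We call $k$ the width. A gradient of (MF) costs $O(k|\Omega|)$ operations.

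Two obstacles to this approach are well known: $r$ is not given, and (MF) can have spurious local minima. The BM-Global algorithm of Lee, Liang, Tang and Toh (2024) addresses both by alternating an arbitrary descent method for (MF) with inexact proximal gradient steps for (MC). It converges without assumptions on $\Omega$ or $A$, and it identifies $r$ under the nondegeneracy condition
$$0\in\operatorname{relint}\partial F(X^*).\tag{1}$$
These guarantees do not quantify what the low rank saves. The natural goal is an algorithm that reaches accuracy $\epsilon$ on arbitrary data in time
$$|\Omega|\cdot\operatorname{poly}(r)\cdot\operatorname{polylog}(|\Omega|/\epsilon).\tag{2}$$
Such bounds are known for recovering incoherent matrices from random entries. One might hope to obtain (2) in general from a sufficiently good preconditioned or second-order solver for (MF), at least when neither obstacle is present.

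We show that doing so would solve every trace-bounded SDP in nearly linear time, apart from the cost of one matrix multiplication. We encode an arbitrary such SDP, whose own solutions may have any rank, as an instance of (MC) with the following properties.

- The number of observed entries is linear in the size of the SDP, with at most four in each row and column.
- The solution is unique, has rank two, satisfies (1), is incoherent, and has condition number at most two.
- For every $k\ge3$, each second-order stationary point of (MF) is a global minimizer.

An approximate solution of the SDP can be read from the observed entries of an approximate solution of (MC). Any running-time exponent achieved for this class is thus achieved for all SDPs. Read in the other direction, the result says that every such SDP can be solved through a matrix factorization problem of width three that has no spurious local minima.

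We also treat the noiseless problem of Candès and Recht (2009). There the observations are exact entries of an incoherent matrix of rank twelve, which is their unique completion of minimum nuclear norm. Computing this matrix is again as hard as semidefinite programming.

### 1.1 Related Works

**Methods that exploit a low-rank solution.** Under (1), problem (MC) satisfies an error bound that gives linear convergence of the proximal gradient method (Zhou and So, 2017). Related conditions allow low-rank projections (Garber, 2021) and optimal storage (Ding et al., 2021). The constants in such results depend on spectral gaps of the instance. Nearly linear high-accuracy running times are known for incoherent matrices under random sampling (Jain and Netrapalli, 2015) and semi-random sampling (Kelner et al., 2024). Our results show what it would take to remove the dependence on gaps or the sampling assumption.

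**Absence of spurious stationary points.** A rank-deficient local minimizer of a factorized convex problem is globally optimal (Bach et al., 2008; Journée et al., 2010), and we use the standard second-order argument for this fact. Sharp landscape guarantees for nuclear-norm regularization under restricted isometry conditions were given by Ouyang et al. (2025) and by McRae and Zhang (2026). Our sparse patterns satisfy no such condition. Furman et al. (2026) show, in a different setting, that a benign landscape can coexist with worst-case hardness.

**Hardness and completeness.** Finding a completion of prescribed low rank is hard in the worst case (Eisenberg-Nagy et al., 2013; Hardt et al., 2014). Those results concern the nonconvex rank constraint, whereas ours concern instances on which the convex relaxation succeeds. The closest earlier results, and the model for ours, are the nearly linear time reductions from general to structured linear systems (Kyng and Zhang, 2017) and from linear programming to two-commodity flow (Ding, Kyng and Zhang, 2022). We know of no earlier completeness theorem for matrix completion under a promise of constant solution rank.

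### 1.2 Organization

Section 2 collects notation and standard facts. Section 3 constructs the reduction, and Section 4 analyzes it and proves the main result, Theorem 7. Section 5 derives the consequences for running times and for noiseless completion. Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $F^*$ for the optimal value of (MC). A *second-order point* of a function has zero gradient and positive semidefinite Hessian. The condition number of a matrix is the ratio of its extreme nonzero singular values. An $m_1\times m_2$ matrix of rank $r$ is *$\mu$-incoherent* if the rows of its left and right singular vector matrices have squared norms at most $\mu r/m_1$ and $\mu r/m_2$, respectively.

The following facts are standard (Watson, 1992; Rennie and Srebro, 2005).

**Lemma 1.**

(i) *We have $\|X\|_*=\min\{\frac12(\|W\|^2+\|H\|^2):WH^\top=X\}$, and the minimum is attained at every width $k\ge\operatorname{rank}X$.*

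(ii) *We have $B\in\partial\|X\|_*$ if and only if $\|B\|_2\le1$ and $\langle B,X\rangle=\|X\|_*$. Suppose $\|B\|_2\le1$, and let $U_1,U_2$ hold matching left and right singular vectors of $B$ for the singular value one. Then $B\in\partial\|X\|_*$ exactly when $X=U_1\Theta U_2^\top$ with $\Theta\succeq0$, and $B$ is in the relative interior exactly when $\Theta\succ0$.*

(iii) *A matrix $X^*$ solves (MC) if and only if $P_\Omega(A-X^*)/\lambda\in\partial\|X^*\|_*$. In that case $F(X)-F^*\ge\frac12\|P_\Omega(X-X^*)\|^2$ for all $X$.*

Let $\mathbb B$ be the space of real, not necessarily symmetric, block-diagonal matrices with block orders $n_1,n_2,\dots$ summing to $n$. We reduce from the semidefinite least-squares problem
$$\phi^*:=\min_{Y\in\mathbb B,\ Y\succeq0}\ \phi(Y),\qquad \phi(Y):=\tfrac12\|\mathcal A(Y)-b\|^2,\tag{SLS}$$
where $\mathcal A(Y)_s=\langle C_s,Y\rangle$ for symmetric $C_1,\dots,C_h\in\mathbb B$. We assume that $C_1=I$, that all entries of the $C_s$ lie in $[-1,1]$, and that $\|b\|\le2$. Section 5.1 shows that this covers linear SDPs. A minimizer $Y^\circ$ exists because $C_1=I$. Its optimality under scaling gives $\operatorname{tr}Y^\circ\le\|\mathcal A(Y^\circ)\|\le\|b\|\le2$.

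Fix a recursive bilinear algorithm for matrix multiplication with rational coefficients and exponent $\omega>2$. One may take $\omega=3$, or any number above the exponent of matrix multiplication. The size of (SLS) is
$$N:=\Big\lceil h+\sum_s\operatorname{nnz}(C_s)+\sum_i n_i^\omega\Big\rceil.$$
The target accuracy is $\epsilon\in(0,1/2]$. By rounding, we may assume that the data have $O(\log(N/\epsilon))$ bits.

A *linear circuit* is an acyclic network of nodes. Each node is an input, the output of a scaling gate $v_i=\alpha v_j$, or the output of an addition gate $v_i=v_j+v_l$.

**Lemma 2.** *There are $p=O(N)$ and linear maps $\ell:\mathbb B\to\mathbb R^p$ and $c:\mathbb R^p\to\mathbb R^h$ such that*
$$\mathcal A(ZZ^\top)=c\big(\ell_1(Z)^2,\dots,\ell_p(Z)^2\big)\qquad\text{for all }Z\in\mathbb B.\tag{3}$$
*Both maps have linear circuits with $O(N)$ gates. Along every path there are $O(\log N)$ additions, and the product of the scalings is at most $\operatorname{poly}(N)$ in absolute value.*

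**Proof.** Apply the fixed algorithm to each block of $ZZ^\top$. It forms $O(n_i^\omega)$ products $uv$ of linear forms in $Z$ and combines them linearly, in logarithmic depth and with constant coefficients. Write $4uv=(u+v)^2-(u-v)^2$. Finally, evaluate $\mathcal A$ by balanced trees of additions. ∎

Only $\operatorname{poly}(N)$ paths end at any node of these circuits. In particular, $\|\ell\|_2,\|c\|_2\le\operatorname{poly}(N)$.

## 3. Reduction framework

We think of a completion as the Gram matrix of a family of vectors, one for each row. Two of these vectors, $f$ and $g$, are held nearly orthonormal, and they will span the solution. The construction has three ingredients.

First, each entry of a factor $Z$ of $Y$ becomes a vector. A weak penalty pulls the $g$-component of $Z$ toward $4I$. This makes the dual matrix of (SLS) nonsingular, which forces all these vectors toward the line through $g$. The penalty acts like the regularizer $-\operatorname{tr}Y^{1/2}$ of Allen-Zhu et al. (2015).

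Second, squared lengths are converted into coordinates along $f$. If $z\perp f$ and $L$ is large, then
$$\|Lf+z-d/(2L)\|^2-L^2\approx\|z\|^2-\langle d,f\rangle.$$
One observed diagonal entry thus stores $\|z\|^2$ in an auxiliary vector $d$. By (3), everything else is linear.

Third, linear relations between vectors are imposed by adding a positive semidefinite matrix to the gradient, as with stress matrices in rigidity theory (Connelly, 1982). The support of this matrix must be observed, although we do not know the corresponding inner products. We therefore run the whole circuit on very short copies of the vectors, where these observations have a negligible effect, and enlarge only its outputs.

### 3.1 Scales

Let $\chi$ be a sufficiently large integer constant. Starting from the least power of two that is at least $N/\epsilon$, define
$$1/\kappa,\quad 1/\beta,\quad 1/\tau,\quad L,\quad M,\quad 1/\delta,\quad K,\quad \lambda\tag{4}$$
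in this order, each as the $\chi$th power of the number before it. All are polynomial in $N/\epsilon$.

For $s$ in this list and $a>0$, the symbol $O_*(s^{-a})$ denotes a quantity of norm at most $s^{-a}$ times a polynomial in the number *preceding* $s$. For example, $O_*(\tau)$ is at most $\tau\operatorname{poly}(1/\beta)$. The polynomials in our estimates depend on neither $\chi$ nor the width $k$. Hence, once $\chi$ is large, such a term is smaller than any prescribed power of the reciprocal of the preceding number.

### 3.2 The completion instance

The variables are $x=(f,g,y)$ with $y=(Z,d)$, where $Z$ has the shape of $\mathbb B$ and $d=(d_1,\dots,d_p)$. We write $y_i$ for the individual entries of $Z$ and $d$. The table lists linear forms in $x$, called *terminals*, together with the entries of a symmetric target matrix $D$. Each of the three kinds of *reader* is observed against an anchor terminal that no other reader uses.

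| Terminal | Value | Observed entry | Entry of $D$ |
|---|---|---|---|
| anchors, $3N$ pairs | $Mf$ and $Mg$ | their $2\times2$ principal block | $M^2I_2$ |
| square, for $j\le p$ | $Lf+\ell_j(Z)-d_j/(2L)$ | diagonal | $L^2$ |
| decay, for each $y_i$ | $\tau y_i$ | diagonal | $-\tau^2$ |
| loss reader, for $s\le h$ | $\beta(cd)_s/M$ | against $Mf$ | $\beta b_s$ |
| root reader, for each $Z_{ij}$ | $\beta\kappa Z_{ij}/M$ | against $Mg$ | $4\beta\kappa I_{ij}$ |
| normal reader, for each $Z_{ij}$ | $L^2Z_{ij}/M$ | against $Mf$ | $0$ |

**Algorithm 1: Reduction from (SLS) to (MC)**

1. Using Lemma 2, build a linear circuit with $O(N)$ gates for all the forms in the table. Feed it the inputs $\delta x$. Call its nodes *internal*.
2. Produce each terminal from an internal node by a final scaling gate with factor $1/\delta$.
3. Insert trees of internal copy gates so that every node shares a gate with at most three other nodes, and every terminal with exactly one. Let $m=\Theta(N)$ be the number of nodes.
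4. Let $\Gamma$ have one row for each gate, representing $v_i-\alpha v_j$ or $v_i-v_j-v_l$.
5. Let $\Omega$ be the symmetric pattern consisting of the diagonal, the pairs of nodes that share a gate, and the entries in the table. Set all entries of $D$ that are not in the table to zero.
6. Return $\Omega$, $\lambda$, and $A:=\bar A+\lambda I$, where $\bar A:=D-K\Gamma^\top\Gamma$.

An anchor is adjacent only to its parent, its partner and at most one reader. Thus every row and column has at most four observed entries. The algorithm takes $O(N)$ operations on rationals of $O(\log(N/\epsilon))$ bits.

Let $J$ be the linear map from $x$ to the values of all nodes. Then $\Gamma J=0$ and $\|J\|_2\le M\operatorname{poly}(N)$. If $x$ consists of the input rows of $V\in\mathbb R^{m\times k}$ divided by $\delta$, propagating the gate errors along paths gives
$$\|V-Jx\|\le\operatorname{poly}(1/\delta)\,\|\Gamma V\|.\tag{5}$$

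From now on each variable is a vector in $\mathbb R^k$. For $e\in\mathbb R^k$, let $Z_e\in\mathbb B$ have entries $\langle Z_{ij},e\rangle$. Put
$$t_j:=\langle d_j,f\rangle,\qquad u_j:=\|Lf+\ell_j(Z)-d_j/(2L)\|^2-L^2,\qquad Y:=\sum_e Z_eZ_e^\top,$$
where the sum runs over any orthonormal basis. Summing (3) over that basis gives
$$\mathcal A(Y)=c\big(\|\ell_1(Z)\|^2,\dots,\|\ell_p(Z)\|^2\big),\qquad\operatorname{tr}Y=\|Z\|^2.\tag{6}$$

The symmetric factorized objective is
$$\Phi(V):=\tfrac12\|P_\Omega(VV^\top-\bar A)\|^2=\Phi_0(V)+K\|\Gamma V\|^2+\text{const},\tag{7}$$
where $\Phi_0(V):=\frac12\|P_\Omega(VV^\top-D)\|^2$. Let $G$ be the Gram matrix of $f$ and $g$. Since off-diagonal entries count twice, the table yields
$$\Phi_0(Jx)=\tfrac32NM^4\|G-I_2\|^2+\psi(y)+\psi_0(x),\tag{8}$$
where, with the dependence on $f$ and $g$ suppressed,
$$\psi(y):=\tfrac12\|u\|^2+\beta^2\|ct-b\|^2+\beta^2\kappa^2\|Z_g-4I\|^2+L^4\|Z_f\|^2+\tfrac{\tau^4}{2}\sum_i(\|y_i\|^2+1)^2.$$
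The remainder $\psi_0$ collects the diagonal entries of the readers and all entries that involve an internal node. It is a sum of squares of quadratic forms, with coefficients $O_*(M^{-4})+O_*(\delta^2)=O_*(1/M)$.

**Remark.** Dividing $A$ by $\lambda$ gives an equivalent instance with regularization parameter one and entries in $[-2,2]$. The many large anchors are what make the solution incoherent and well conditioned. The information about $Y$ sits in entries that are smaller by a factor polynomial in $N/\epsilon$, which is why the reduction concerns high accuracy.

## 4. Analysis

We first show that stationary points of (MF) are symmetric. We then locate all second-order points and prove that they have rank two, whatever the width. The main theorem follows from this.

### 4.1 Symmetry and localization

**Lemma 3.** *Every stationary point of (MF) for the instance of Algorithm 1 has $W=H$. Moreover, $S:=P_\Omega(WH^\top-\bar A)$ satisfies $\|S\|<\lambda$.*

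**Proof.** Up to a constant, the objective is $\frac12\|S\|^2+\frac\lambda2\|W-H\|^2$. Stationarity means
$$SH+\lambda(W-H)=0,\qquad S^\top W+\lambda(H-W)=0.\tag{9}$$
Put $a:=\|\bar A\|$, so that $\lambda\ge4\sqrt m\,a$ by (4). Taking inner products with $W$ and $H$ and adding gives
$$2\|S+\bar A/2\|^2+\lambda\|W-H\|^2=a^2/2.$$
Hence $\|S\|\le a$ and $\|P_\Omega(WH^\top)\|\le a$. Since the diagonal is observed,
$$\|W\|^2+\|H\|^2=2\operatorname{tr}(WH^\top)+\|W-H\|^2\le3\sqrt m\,a.$$
Subtracting the equations in (9) gives
$$2\lambda(W-H)=S^\top(W-H)+(S^\top-S)H.$$
By symmetry of the data, $\|S^\top-S\|\le\|HW^\top-WH^\top\|\le2\|H\|\|W-H\|$. Thus $2\lambda\|W-H\|\le7\sqrt m\,a\|W-H\|$, which forces $W=H$. ∎

A second-order point of (MF) is therefore a pair $(V,V)$, where $V$ is a second-order point of $\Phi$. For such a $V$ we write
$$R:=P_\Omega(VV^\top-D),\qquad S=R+K\Gamma^\top\Gamma.$$
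Stationarity reads $SV=0$.

**Lemma 4.** *Let $k\ge2$ and let $V$ be a second-order point of $\Phi$. Then $\|R\|\le\|D\|$. There is $x=(f,g,y)$ with $f,g$ orthonormal and $\|y\|\le\operatorname{poly}(L)$ such that*
$$V=Jx+O_*(M^{-3}),\qquad VV^\top=(Jx)(Jx)^\top+O_*(1/M),\qquad\nabla_y\psi=O_*(1/M).$$

**Proof.** The identity $\langle SV,V\rangle=0$ can be written as
$$\|P_\Omega(VV^\top)-D/2\|^2+K\|\Gamma V\|^2=\|D\|^2/4.$$
It gives $\|R\|\le\|D\|$, $\|V\|^2\le\sqrt m\,\|D\|\le M^2\operatorname{poly}(N)$, and $\Gamma V=O_*(K^{-1/2})$. By (5), $V=J\tilde x+O_*(K^{-1/2})$ for some $\tilde x=(\tilde f,\tilde g,y)$. The anchor rows show that $\|\tilde f\|,\|\tilde g\|\le\operatorname{poly}(N)$.

The term $\|\Gamma V\|^2$ is constant along directions in the range of $J$. Hence at $\tilde x$ the function (8) has gradient $O_*(K^{-1/2})$ and Hessian at least $-O_*(K^{-1/2})I$.

Regard (8) as a polynomial in $y$. Its quartic part is at least $\frac12\tau^4\sum_i\|y_i\|^4$. Its coefficients of degrees one to three are at most $\operatorname{poly}(L)$. The derivative in the direction $y$ therefore gives
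$$2\tau^4\sum_i\|y_i\|^4\le\operatorname{poly}(L)(1+\|y\|^3),$$
so $\|y\|\le\operatorname{poly}(L)$. Consequently the first two derivatives of $\psi+\psi_0$ at $\tilde x$, in all variables, are at most $\operatorname{poly}(L)$.

Let $\sigma_1,\sigma_2$ be the singular values of the $2\times k$ matrix with rows $\tilde f,\tilde g$. The first term of (8) equals $\frac32NM^4\sum_i(\sigma_i^2-1)^2$. Varying one $\sigma_i$ with the singular vectors fixed, the first- and second-order conditions give
$$\sigma_i(\sigma_i^2-1)=O_*(M^{-4}),\qquad3\sigma_i^2-1\ge-O_*(M^{-4}).$$
Thus $\sigma_i=1+O_*(M^{-4})$. Replace both singular values by one to obtain $f$ and $g$. This changes $J\tilde x$ by $O_*(M^{-3})$ and $\nabla_y\psi$ by $O_*(M^{-4})$. The remaining claims follow from $\|V\|\le M\operatorname{poly}(N)$ and $\nabla\psi_0=O_*(1/M)$. ∎

### 4.2 The rank of second-order points

**Lemma 5.** *Let $x$ be as in Lemma 4, and put $T:=\mathcal A^*(ct-b)$. Then $\|Z\|\le2$, $\|Z_f\|\le L^{-2}$, $\|y_i\|\le1/\tau$ and $\|u\|\le1$. Furthermore,*
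$$\mathcal A(Y)=ct+O_*(\beta),\qquad\sigma_{\min}(T)\ge\kappa^2/3,$$
*and for all $Z',Z''\in\mathbb B$ of norm at most two,*
$$\sum_ju_j\ell_j(Z')\ell_j(Z'')=2\beta^2\langle TZ',Z''\rangle+O_*(\tau).\tag{10}$$

**Proof.** Since $\|f\|=1$,
$$u_j=\|\ell_j(Z)\|^2-t_j+2L\ell_j(Z_f)-\frac{\langle\ell_j(Z),d_j\rangle}{L}+\frac{\|d_j\|^2}{4L^2}.\tag{11}$$
We differentiate in the direction $(Z,2d)$. The derivative of $u_j$ is $2u_j+r_j$, where
$$r_j:=-2L\ell_j(Z_f)-\frac{\langle\ell_j(Z),d_j\rangle}{L}+\frac{\|d_j\|^2}{2L^2}.$$
We have $\langle u,2u+r\rangle\ge\|u\|^2-\|r\|^2/4$, and
$$\|r\|^2\le\operatorname{poly}(N)\Big(L^2\|Z_f\|^2+L^{-2}\sum_i\|y_i\|^4\Big)\le L^4\|Z_f\|^2+\tau^4\sum_i\|y_i\|^4.$$
The other four terms of $\psi$ have derivatives at least
$$4\beta^2\|ct-b/2\|^2-\beta^2\|b\|^2,\qquad-8n\beta^2\kappa^2,\qquad2L^4\|Z_f\|^2,\qquad2\tau^4\sum_i\|y_i\|^4.$$
The total derivative is $O_*(1/M)$ by Lemma 4. Since $\|b\|\le2$, we obtain
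$$\|u\|^2+4\beta^2\|ct-b/2\|^2+L^4\|Z_f\|^2+\tau^4\sum_i\|y_i\|^4\le5\beta^2.\tag{12}$$
This gives the bounds on $u$, $Z_f$ and $y_i$. It follows that the last three terms of (11) are $O_*(1/L)$. Then (6) and (12) give $\mathcal A(Y)=ct+O_*(\beta)$. Because $C_1=I$,
$$\|Z\|^2=\operatorname{tr}Y\le\|ct\|+O_*(\beta)\le1+\sqrt5/2+O_*(\beta)\le4.$$

The gradient of the last term of $\psi$ is now $O_*(\tau)$. Varying each $d_j$ along $f$ yields
$$u=2\beta^2c^\top(ct-b)+O_*(\tau).$$
Pairing (3) with $ct-b$ and polarizing proves (10).

Finally, vary $Z$ along $g$, which leaves $Z_f$ unchanged. For $Z'\in\mathbb B$ of unit norm we get
$$2\sum_ju_j\ell_j(Z_g)\ell_j(Z')+2\beta^2\kappa^2\langle Z_g-4I,Z'\rangle=O_*(\tau).$$
By (10), this says
$$2TZ_g=\kappa^2(4I-Z_g)+O_*(\tau).$$
Since $\|Z_g\|_2\le2$, the right side has smallest singular value at least $2\kappa^2-O_*(\tau)$. The left side has smallest singular value at most $4\sigma_{\min}(T)$. Hence $\sigma_{\min}(T)\ge\kappa^2/3$. ∎

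Lemma 5 does not assert that $T$ is positive semidefinite. Nonsingularity is enough to determine the rank exactly.

**Theorem 6.** *Let $k\ge2$ and let $V$ be a second-order point of $\Phi$. Then at most two eigenvalues of $S$ lie in $[-1/K,1/K]$. The matrix $V$ has rank two, and its range is $\ker S$.*

**Proof.** Let $\mathcal S$ be the principal submatrix of $J^\top RJ$ indexed by $y$. For a scalar assignment $x'=(0,0,y')$ with $y'=(Z',d')$,
$$y'^\top\mathcal Sy'=\sum_{(i,j)\in\Omega}R_{ij}(Jx')_i(Jx')_j.$$
The anchors vanish in $Jx'$, so entries involving them contribute nothing. Entries involving an internal node contribute $O_*(\delta)\|y'\|^2$. The diagonal entries of readers contribute $O_*(1/M)\|y'\|^2$. Evaluating the square and decay terminals by Lemma 4 gives
$$y'^\top\mathcal Sy'=\sum_ju_j\ell_j(Z')^2+\tau^4\sum_i(\|y_i\|^2+1)y_i'^2+O_*(1/L)\|y'\|^2.$$
Apart from the error term, this form is block diagonal with respect to $(Z',d')$. By Lemma 5, its first block is the operator $Z'\mapsto2\beta^2TZ'$ up to $O_*(\tau)$, so its singular values are at least $\beta^2\kappa^2/2$. The second block is diagonal with entries at least $\tau^4$. Therefore
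$$\sigma_{\min}(\mathcal S)\ge\tau^4/2.\tag{13}$$

Suppose that three eigenvalues of $S$ lie in $[-1/K,1/K]$. Then some unit vector $\xi$ vanishes at the input nodes of $f$ and $g$ and satisfies $\|S\xi\|\le1/K$. We have
$$K\|\Gamma\xi\|^2=\xi^\top S\xi-\xi^\top R\xi\le1+\|D\|.$$
By (5), $\xi=Jx'+O_*(K^{-1/2})$ with $x'=(0,0,y')$, and hence $\|y'\|\ge1/(2\|J\|_2)$. Since $\Gamma J=0$,
$$J^\top RJx'=J^\top S\xi+O_*(K^{-1/2})=O_*(K^{-1/2}).$$
The $y$-part of the left side is $\mathcal Sy'$. By (13) its norm is at least $\tau^4/(4\|J\|_2)$, a contradiction.

Thus $\dim\ker S\le2$, and $\ker S$ contains the range of $V$. The two rows of $V$ at an anchor pair are independent by Lemma 4, which completes the proof. ∎

### 4.3 Completeness

**Theorem 7.** *Algorithm 1 maps (SLS) to an instance of (MC) of order $\Theta(N)$ with at most four observed entries in each row and column. It uses $O(N)$ operations on numbers of $O(\log(N/\epsilon))$ bits. The instance has the following properties.*

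(i) *For every $k\ge3$, every second-order point of (MF) is a global minimizer, and its product $WH^\top$ solves (MC).*

(ii) *The solution $X^*$ of (MC) is unique and has rank two. It satisfies (1), is $O(1)$-incoherent, and has condition number at most two.*

(iii) *Let $\|P_\Omega(X-X^*)\|\le2\tau$, which holds whenever $F(X)\le F^*+\tau^2$. Let $\hat Z\in\mathbb B$ consist of the entries of $X$ between the root readers and their anchors, divided by $\beta\kappa$. Then $\phi(\hat Z\hat Z^\top)\le\phi^*+\epsilon$.*

**Proof of (i).** By Lemma 3 and Theorem 6, the point is $(V,V)$ with $\operatorname{rank}V=2<k$. Take a unit vector $e$ with $Ve=0$. For every $\xi\in\mathbb R^m$,
$$\Phi(V+s\xi e^\top)=\Phi(V)+s^2\xi^\top S\xi+O(s^4).$$
The second-order condition gives $S\succeq0$. Put
$$B^*:=P_\Omega(A-VV^\top)/\lambda=I-S/\lambda.\tag{14}$$
Then $B^*V=V$, and the other eigenvalues of $B^*$ lie in $(0,1-1/(K\lambda))$. By Lemma 1, $VV^\top$ solves (MC) and satisfies (1), and $(V,V)$ minimizes (MF).

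**Proof of (ii).** By Lemma 1(i), every solution of (MC) comes from a global minimizer of (MF) with $k=m$. So every solution is positive semidefinite, has rank two, has range $\ker S$, and satisfies (1).

By Lemma 1(iii), all solutions agree on $\Omega$, so they share the same $S$. They are therefore of the form $U\Theta U^\top$ for one basis $U$ of $\ker S$. The principal block at an anchor pair is observed and nonsingular, and it determines $\Theta$. This proves uniqueness.

Write $X^*=VV^\top$ with $V\in\mathbb R^{m\times2}$. Then $V$ minimizes $\Phi$, and Lemma 4 applies. The anchor rows are $Mf$ and $Mg$ up to $O_*(M^{-3})$, and all other rows have norm at most $\operatorname{poly}(L)$. Hence
$$V^\top V=3NM^2\big(I_2+O_*(1/M)\big).$$
The condition number is at most two. Each row of $V(V^\top V)^{-1/2}$ has squared norm at most $1/N=O(1/m)$.

**Proof of (iii).** Keep this $V$ and the corresponding $x$. Let $Z^\circ:=(Y^\circ)^{1/2}$, so that $0\preceq Z^\circ\preceq2I$. Define a competitor $x^\circ$ with the same $f,g$ by assigning $Z^\circ_{ij}g$ to $Z_{ij}$ and $\ell_j(Z^\circ)^2f$ to $d_j$. By (3), (8) and (11),
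$$\Phi_0(Jx^\circ)\le2\beta^2\phi^*+16n\beta^2\kappa^2+O_*(\tau).$$
Since $\Gamma Jx^\circ=0$, optimality and (7) give $\Phi_0(V)\le\Phi_0(Jx^\circ)$. The loss readers alone contribute at least $\beta^2\|ct-b\|^2-O_*(1/M)$ to $\Phi_0(V)$. Therefore
$$\tfrac12\|ct-b\|^2\le\phi^*+8n\kappa^2+O_*(\tau).$$
At width two, $Y=Z_gZ_g^\top+Z_fZ_f^\top$. Lemma 5 now gives
$$\phi(Z_gZ_g^\top)\le\phi^*+8n\kappa^2+O_*(\beta)\le\phi^*+\epsilon/2.$$
The root-reader entries of $X^*$ are $\beta\kappa Z_g+O_*(1/M)$. Thus $\hat Z=Z_g+O_*(\tau)$, and the claim follows. ∎

## 5. Applications

### 5.1 Linear and semidefinite programming

Consider a feasible program
$$v^*:=\min\big\{\langle C_0,Y\rangle:\ \operatorname{tr}Y=1,\ \langle C_s,Y\rangle=b_s\ (2\le s\le h),\ Y\in\mathbb B,\ Y\succeq0\big\},\tag{SDP}$$
with $\|C_0\|\le1$ and $\sum_{s\ge2}\|C_s\|^2\le1$. Any SDP with a known bound on the trace of an optimal solution takes this form after scaling and adding one slack variable. The scale factors enter the bounds below only through logarithms.

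An *$\epsilon$-solution* is a matrix $Y\succeq0$ with $\langle C_0,Y\rangle\le v^*+\epsilon$ whose constraint residual has norm at most $4\epsilon$. We define $N$ as before, counting $C_0$ as well. For a linear program all blocks have order one, and $N$ is proportional to the number of nonzeros.

**Corollary 8.** *Let $a\ge1$. Suppose an algorithm takes an instance of (MC) with $\lambda=1$ and entries in $[-2,2]$, and returns the observed entries of some $X$ with $F(X)\le F^*+\epsilon$ in time $|\Omega|^a\operatorname{polylog}(|\Omega|/\epsilon)$. It need only work on instances with at most four observed entries per row and column that satisfy Theorem 7(i) and (ii). Then an $\epsilon$-solution of every (SDP) can be found in time $N^a\operatorname{polylog}(N/\epsilon)$.*

**Proof.** Form (SLS) from the constraints and one further residual, $\epsilon(\langle C_0,Y\rangle+2)$. By feasibility, its right-hand side has squared norm at most $2+4\epsilon^2\le4$, and $2\phi^*\le\epsilon^2(v^*+2)^2$.

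Apply Theorem 7 with accuracy $\epsilon^3$, and divide the data by $\lambda$. The accuracy required of the solver is $\tau^2/\lambda^2$, which is inverse polynomial in $N/\epsilon$. We obtain $Y\succeq0$ with
$$2\phi(Y)\le\epsilon^2(v^*+2)^2+2\epsilon^3.$$
Since $|v^*|\le1$, the constraint residual is at most $4\epsilon$. Also $(\langle C_0,Y\rangle+2)^2\le(v^*+2)^2+2\epsilon\le(v^*+2+\epsilon)^2$. ∎

In particular, the bound (2), even with an arbitrary function of $r$ in place of $\operatorname{poly}(r)$, would solve sparse linear programs in nearly linear time. It would solve SDPs of order $n$ in time nearly linear in $\operatorname{nnz}+n^\omega$. To our knowledge, both are far beyond current methods (Cohen et al., 2021; Huang et al., 2022; Song and Zhang, 2026). The corollary applies to BM-Global with any solver in its BM phase. It is consistent with linear convergence under (1), because the rate of that convergence depends on the instance.

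### 5.2 Noiseless matrix completion

In Theorem 7 the observations are far from the entries of $X^*$. We now turn to
$$\min\big\{\|X\|_*:\ P_{\hat\Omega}(X-\hat A)=0\big\},\tag{EXACT}$$
whose solution agrees with the data. We use the familiar fact that a ridge penalty is a minimum-norm interpolation problem with extra features. Because $\Omega$ is sparse, ten extra features suffice.

**Theorem 9.** *From (SLS) one can construct, in $O(N)$ operations on numbers of $O(\log(N/\epsilon))$ bits, an instance of (EXACT) with $|\hat\Omega|=O(N)$ and the following properties. Its solution $\hat X$ is unique, has rank twelve, is $O(1)$-incoherent, and has norm at most $\operatorname{poly}(N/\epsilon)$. From $O(N)$ prescribed entries of any matrix within distance one of $\hat X$, one can compute in $O(N)$ operations a matrix $\hat Z$ with $\phi(\hat Z\hat Z^\top)\le\phi^*+\epsilon$.*

**Proof.** Extend the list (4) by $\rho:=\lambda^\chi$. Divide the instance of Theorem 7 by $\lambda$, keeping the names $A$, $F$ and $X^*=VV^\top$. By (14), $B^*=P_\Omega(A-X^*)$ has two singular values equal to one, and the rest are below $1-\lambda^{-2}$. One observed $2\times2$ principal block of $X^*$ is at least $\lambda^{-1}I$.

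**Construction.** Each row shares an observed column with at most nine other rows. Color the rows greedily with ten colors so that the rows observed in any one column have distinct colors. Let $E\in\{0,1\}^{m\times10}$ indicate the colors. For $B$ supported on $\Omega$ and any $C\in\mathbb R^{10\times m}$,
$$\|E^\top B\|=\|B\|,\qquad P_\Omega(EE^\top B)=B,\qquad\|P_\Omega(EC)\|\le\|C\|.\tag{15}$$

Let $\pi=(\pi_0,\dots,\pi_m):=(\frac35,1,\dots,1,\frac45)$, so that $\|\pi\|^2=m$. Let $\Pi\in\mathbb R^{(m+1)\times m}$ have nonzero entries
$$\Pi_{j-1,j}=\frac{9}{25\pi_{j-1}},\qquad\Pi_{jj}=\frac{16}{25\pi_j}\qquad(1\le j\le m).$$
Then $\Pi\mathbf 1=\pi$ and $\Pi^\top\pi=\mathbf 1$. Hence, for arbitrary matrices $P_i,Q_j$ of a common size,
$$\sum_i\|P_i\|^2+\sum_j\|Q_j\|^2-2\sum_{i,j}\Pi_{ij}\langle P_i,Q_j\rangle=\sum_{i,j}\Pi_{ij}\pi_i\|P_i/\pi_i-Q_j\|^2.\tag{16}$$
The right side is the Laplacian form of a path whose weights are bounded below. So $\sigma_1(\Pi)=1$ and $\sigma_2(\Pi)\le1-1/\operatorname{poly}(m)$.

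Append $m+1$ blocks of ten rows, numbered from zero, and $m$ blocks of ten columns, numbered from one. Observe the following entries:

- $A$ on $\Omega$;
- $\rho E$ between the old rows and column block $1$;
- $\rho^2\pi_iI_{10}$ in each new block $(i,j)$ with $\Pi_{ij}\ne0$.

By (15), the factors
$$W^\circ:=\begin{pmatrix}V&E\\0&\rho\,\pi\otimes I_{10}\end{pmatrix},\qquad H^\circ:=\begin{pmatrix}V&B^{*\top}E\\0&\rho\,\mathbf 1\otimes I_{10}\end{pmatrix}$$
give a feasible completion. Their cost is
$$v^\circ:=\tfrac12\big(\|W^\circ\|^2+\|H^\circ\|^2\big)=F^*+m/2+10m\rho^2.$$

**The rank is at least twelve.** Let $\hat X$ be any solution. Factor it as in Lemma 1(i), with width $k=\operatorname{rank}\hat X$. Write $W,H$ for the old rows of the two factors, and $P_i,Q_j$ for their new blocks. Since $\langle P_i,Q_j\rangle=10\rho^2\pi_i$ on the support of $\Pi$, identity (16) gives
$$\|\hat X\|_*=\tfrac12(\|W\|^2+\|H\|^2)+10m\rho^2+\tfrac12\sum_{i,j}\Pi_{ij}\pi_i\|P_i/\pi_i-Q_j\|^2\le v^\circ.\tag{17}$$
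Thus $W$, $H$ and $P_1-Q_1$ have norm $O(\sqrt m)$. As $P_1Q_1^\top=\rho^2I$, we get $Q_1Q_1^\top=\rho^2(I+O_*(1/\rho))$.

The matrix $U:=Q_1^\top(Q_1Q_1^\top)^{-1/2}$ has ten orthonormal columns. The observation $WQ_1^\top=\rho E$ gives $WU=E+O_*(1/\rho)$. Put $X:=W(I-UU^\top)H^\top$. Then
$$P_\Omega(A-X)=P_\Omega\big(E(HU)^\top\big)+O_*(1/\rho).\tag{18}$$
Split $W$ and $H$ along the range of $U$ and its complement. Lemma 1(i), (15) and (18) yield
$$\tfrac12(\|W\|^2+\|H\|^2)\ge\|X\|_*+\tfrac12\|WU\|^2+\tfrac12\|HU\|^2\ge F(X)+m/2-O_*(1/\rho).$$
Comparing with (17), we obtain
$$v^\circ-\|\hat X\|_*=O_*(1/\rho),\qquad F(X)-F^*=O_*(1/\rho).\tag{19}$$
By Lemma 1(iii), $P_\Omega(X-X^*)=O_*(\rho^{-1/2})$. So $X$ has a nonsingular $2\times2$ block. Since $\operatorname{rank}X\le k-10$, it follows that $k\ge12$.

**The rank is at most twelve.** The optimality conditions of (EXACT) provide a matrix $\hat B$ supported on $\hat\Omega$ that is a subgradient of the nuclear norm at every solution. Its support gives it the form
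$$\hat B=\begin{pmatrix}B_{11}&B_{12}\\0&B_{22}\end{pmatrix}.$$
We have $\|\hat B\|_2\le1$ and $\langle\hat B,W^\circ H^{\circ\top}\rangle=\|\hat X\|_*$. Expanding the squares and using (19) gives
$$\max\big\{\|W^\circ-\hat BH^\circ\|^2,\ \|H^\circ-\hat B^\top W^\circ\|^2\big\}\le2(v^\circ-\|\hat X\|_*)=O_*(1/\rho).$$
Consider the last ten columns of these two residuals.

- The old rows of the second residual and (15) give $B_{11}=B^*+O_*(\rho^{-1/2})$.
- The old rows of the first give $B_{12}=O_*(1/\rho)$, because $B_{12}$ is supported on one column block.
- The new rows give $B_{22}(\mathbf 1\otimes I)=\pi\otimes I$ and $B_{22}^\top(\pi\otimes I)=\mathbf 1\otimes I$, both up to $O_*(1/\rho)$. Starting at one end of the path, these equations determine the blocks of $B_{22}$ one at a time, with errors that accumulate additively. Hence $B_{22}=\Pi\otimes I+O_*(1/\rho)$.

We conclude that
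$$\hat B=B^*\oplus(\Pi\otimes I_{10})+O_*(\rho^{-1/2}).\tag{20}$$
The leading matrix has twelve singular values equal to one, and the rest are below $1-1/\operatorname{poly}(\lambda)$. Thus $\hat B$ has at most twelve singular values equal to one. By Lemma 1(ii), every solution has rank exactly twelve.

**Uniqueness, incoherence and decoding.** By Lemma 1(ii), the solution set is identified with a compact affine section of the cone of $12\times12$ positive semidefinite matrices. This section contains no singular matrix. It is therefore a single point, since a line through two of its points would reach the boundary of the cone.

By (20) and the perturbation theorem of Wedin (1972), the singular subspaces of $\hat X$ are within $O_*(\rho^{-1/2})$ of the top twelve-dimensional singular subspaces of $B^*\oplus(\Pi\otimes I_{10})$. By Theorem 7(ii) and the choice of $\pi$, orthonormal bases of the latter have squared row norms $O(1/m)$. This proves incoherence.

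Finally, $P_1H^\top$ is a block of $\hat X$ with $10m$ entries, and $P_1H^\top/\rho=(HU)^\top+O_*(1/\rho)$. By (18) and (19), knowing this block to within error one determines $P_\Omega(X^*)$ to within $O_*(\rho^{-1/2})\le\tau/\lambda$. Theorem 7(iii) then produces $\hat Z$. ∎

The proof of Corollary 8 therefore applies to any algorithm that recovers an $O(1)$-incoherent matrix of rank twelve to relative error $\epsilon$ whenever nuclear-norm minimization recovers it.

## 6. Conclusions

At high accuracy, nuclear-norm matrix completion is as hard as general semidefinite programming even when the solution is unique, nondegenerate and of known rank two, and the BM decomposition of width three has no spurious second-order points. Short of a faster algorithm for all SDPs, a better worst-case running time must depend on quantitative conditioning, on the sampling pattern, or polynomially on the accuracy. These results are reductions and do not give unconditional lower bounds. We do not know whether instances with a rank-one solution are also complete, or how far the rank twelve in Theorem 9 can be lowered.
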